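\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tH}{\tilde{H}}

\title{Likelihood Ratio Approach to\\ Parameter Estimation in Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Hayashi and Watanabe on asymptotically efficient estimation in exponential and curved exponential families of transition matrices. All the information needed about the chain comes from one identity: the likelihood ratio of a path has mean one. This identity covers every initial distribution and every dimension at once. The curved case then follows from a deterministic convexity argument. The proof uses no convergence to stationarity, no martingale limit theorem, and no Pythagorean theorem.
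\end{abstract}

\noindent{\it MSC:} Primary 62M05.\\
{\it Keywords:} curved exponential family, transition matrix, likelihood ratio, Fisher information matrix, asymptotic efficiency.

\section{Introduction}\label{s1}

In the information geometry of Amari and Nagaoka \cite{AN}, efficient estimation from independent observations takes two steps. One averages the generator of an exponential family, and then projects the result onto the model. Nakagawa and Kanaya \cite{NK} and Nagaoka \cite{HN} introduced exponential families of transition matrices. Hayashi and Watanabe \cite[Theorems 8.2 and 8.4, Lemma 8.3]{HW} showed that the same two steps asymptotically attain the Cram\'er--Rao bound for these families and their curved subfamilies.

Their derivation has many stages. It treats two stationary observations, then $n+1$ stationary observations, then non-stationary chains by quoted convergence results, and then several parameters. The central limit theorem is taken from the companion paper \cite{WH}. For a curved family, it develops mixture families and the Pythagorean theorem, and replaces the model by its tangent space without estimating the resulting error. A short and complete proof therefore has two tasks: (1) to compare the variance of the sample mean with the Fisher information directly, and (2) to linearize the projection with control of the error. This paper carries out both.

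Firstly, we fix an arbitrary initial distribution and vary only the transition matrix. The likelihood ratio of the whole path is that of an ordinary exponential family, except for a bounded term depending on the two end points. We differentiate twice the statement that this ratio has mean one. This gives the bias, the variance, the Fisher information, and the positivity of the Hesse matrix together, and settles (1) without any limit theorem. The same statement gives the Gaussian limit and a tail bound, by the argument of \cite{WH}.

Next, we compare the criterion at an optimizer with its value at the true parameter. Convexity confines every optimizer to a small ball, where the first-order condition can be solved in one line. This settles (2).

The ingredients are classical, and the simplification lies in the stages that they make unnecessary. We also spell out two regularity conditions that \cite{HW} leaves implicit. The curved family must be embedded at the true point. For the mean square error, but not for the Gaussian limit, exponentially large values of the estimator must be controlled; this is automatic for a bounded parameter set. Without these conditions the conclusions can fail.

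Section \ref{s2} describes the results. Section \ref{s3} recalls the exponential family, and Section \ref{s4} derives the identity and its consequences. Section \ref{s5} proves the two theorems. Appendix \ref{aA} compares the proof with earlier ones and credits its ingredients, and Appendix \ref{aB} shows that the regularity conditions are needed.

\section{Summary of results}\label{s2}

Throughout, $\cX$ is a finite set, and $W(x|x')$ is the probability of a transition from $x'$ to $x$. The matrix $W$ is irreducible and may be periodic. Its support is $\cX_W^2:=\{(x,x'):W(x|x')>0\}$. Vectors are columns, and $|\cdot|$ is the Euclidean norm. For a function $g:\cX^2\to\R^d$ and observations $X_1,\ldots,X_{n+1}$, we write
\[
S_n:=\frac1n\sum_{i=1}^n g(X_{i+1},X_i).
\]

Besides calculus and elementary probability, we use two textbook facts.
\begin{description}
\item[Perron--Frobenius theorem] \cite[Section 8.4]{HJ}. An irreducible non-negative matrix has a positive eigenvector, unique up to scale. Its eigenvalue, called the Perron--Frobenius eigenvalue, is algebraically simple.
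\item[Continuity theorem] (\cite{Curtiss}, with the Cram\'er--Wold device). If $\E e^{u\cdot Z_n}\to e^{u^THu/2}$ for all $u\in\R^d$, where $H$ is positive definite, then $Z_n$ converges in distribution to $N(0,H)$. We write $Z_n\Rightarrow N(0,H)$.
\end{description}

\subsection{Exponential family}

Let $\phi$ be the potential function of the exponential family with generator $g$. Let $\eta_o$ and $H$ be its gradient and Hesse matrix at the true parameter. Theorem \ref{T1} shows, for any initial distribution, that $\sqrt n(S_n-\eta_o)\Rightarrow N(0,H)$ and that the mean square error matrix of $S_n$ is $H/n+O(n^{-3/2})$. The Cram\'er--Rao bound is $H/n+O(n^{-2})$, so $S_n$ is asymptotically efficient.

\subsection{Curved exponential family}

For a curved subfamily with parameter $\xi$, the estimator $\hat\xi_n$ minimizes the relative entropy from the transition matrix with expectation parameter $S_n$. Let $\tH$ be the Fisher information matrix per transition at the true value $\xi_o$. Theorem \ref{T2} shows that $\sqrt n(\hat\xi_n-\xi_o)\Rightarrow N(0,\tH^{-1})$. It also shows that the mean square error matrix is $\tH^{-1}/n+o(1/n)$ whenever $|\hat\xi_n|\le e^{o(n)}$. Remark \ref{R2} gives the necessary and sufficient condition for this formula.

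\section{Information geometry for transition matrices}\label{s3}

\subsection{Exponential family}

As in \cite{HW}, we assume that the generator $g$ is \emph{linearly independent}: for no $c\ne0$ does $c\cdot g(x,x')$ have the form $f(x)-f(x')+\mathrm{const}$ on $\cX_W^2$. For $\theta\in\R^d$, let $e^{\phi(\theta)}$ be the Perron--Frobenius eigenvalue of
\[
\overline W_\theta(x|x'):=W(x|x')e^{\theta\cdot g(x,x')}.
\]
Let $(e^{\psi_\theta(x)})_x$ be the positive eigenvector of $\overline W_\theta^T$ whose entries sum to one. The eigenvalue equation says that
\begin{equation}\label{family}
W_\theta(x|x'):=W(x|x')\exp\bigl(\theta\cdot g(x,x')-\phi(\theta)+\psi_\theta(x)-\psi_\theta(x')\bigr)
\end{equation}
is a transition matrix. These matrices form the \emph{exponential family} generated by $W$ and $g$.

\begin{lemma}\label{Lsmooth}
The functions $\phi(\theta)$ and $\psi_\theta(x)$ are smooth in $\theta$.
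\end{lemma}

\begin{proof}
Consider the equations $(\overline W_\theta^T-\lambda)v=0$ and $\sum_xv(x)=1$. At the Perron--Frobenius pair $(\lambda,v)$, a vector $(\mu,w)$ in the kernel of their linearization satisfies $(\overline W_\theta^T-\lambda)w=\mu v$ and $\sum_xw(x)=0$. Algebraic simplicity gives $\mu=0$ and $w\in\R v$, so $w=0$. The implicit function theorem yields a smooth local solution. It stays positive, and hence remains the Perron--Frobenius pair.
\end{proof}

The \emph{expectation parameter} is $\eta(\theta):=\nabla\phi(\theta)$.

\subsection{Relation with relative entropy}

In \cite{HW}, the relative entropy $D(W_\theta\|W_{\theta'})$ is the derivative at $s=0$ of the logarithm of the Perron--Frobenius eigenvalue of the matrix $W_\theta(x|x')^{1+s}W_{\theta'}(x|x')^{-s}$, supported on $\cX_W^2$. By \eqref{family}, this matrix is similar, through a positive diagonal matrix, to $e^{-(1+s)\phi(\theta)+s\phi(\theta')}\,\overline W_{\theta+s(\theta-\theta')}$. Hence
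\begin{equation}\label{breg}
D(W_\theta\|W_{\theta'})=(\theta-\theta')\cdot\eta(\theta)-\phi(\theta)+\phi(\theta').
\end{equation}

\section{General $n+1$-observation case}\label{s4}

Fix $\theta_o\in\R^d$. The chain has transition matrix $W_{\theta_o}$ and an arbitrary initial distribution. Put $\eta_o:=\eta(\theta_o)$, $H:=\nabla^2\phi(\theta_o)$, $\Delta_n:=S_n-\eta_o$, and
\begin{align*}
K(t)&:=\phi(\theta_o+t)-\phi(\theta_o)-t\cdot\eta_o=\tfrac12t^THt+o(|t|^2),\\
b(t)&:=(\psi_{\theta_o+t}-\psi_{\theta_o})(X_{n+1})-(\psi_{\theta_o+t}-\psi_{\theta_o})(X_1).
\end{align*}
For every $n$ and every path, $b$ is one of $|\cX|^2$ fixed smooth functions vanishing at $0$. So there is a constant $C$, independent of $n$ and of the path, which bounds $\nabla b(0)$ and $\nabla^2b(0)$ and satisfies $|b(t)|\le C|t|$ for $|t|\le1$.

Now replace $W_{\theta_o}$ by $W_{\theta_o+t}$, keeping the initial distribution. By \eqref{family} and telescoping, the log likelihood ratio of the path is $n(t\cdot\Delta_n-K(t))+b(t)$. The two path distributions have the same support. Therefore
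\begin{equation}\label{key}
\E\exp\bigl\{n(t\cdot\Delta_n-K(t))+b(t)\bigr\}=1\qquad\text{for all }t\in\R^d.
\end{equation}
We use this identity three times: we differentiate it at $t=0$, evaluate it at $t=u/\sqrt n$, and evaluate it at a small fixed $t$.

\subsection{Fisher information and variance}

\begin{lemma}\label{Lscore}
The score $U_n:=n\Delta_n+\nabla b(0)$ satisfies
\begin{equation}\label{score}
\E U_n=0,\qquad \E[U_nU_n^T]=nH-\E\nabla^2b(0).
\end{equation}
Moreover, $H$ is positive definite.
\end{lemma}

\begin{proof}
Differentiating the finite sum \eqref{key} once and twice at $t=0$ gives \eqref{score}. Now take $n=1$ and the stationary initial distribution, which is positive. Then $\E b(t)\equiv0$, so $c^THc=\E(c\cdot U_1)^2\ge0$. If this vanishes, then $c\cdot g=c\cdot\eta_o-c\cdot\nabla b(0)$ on $\cX_W^2$. The right side has the form $f(x)-f(x')+\mathrm{const}$, so $c=0$.
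\end{proof}

Since $\theta_o$ was arbitrary, $\nabla^2\phi$ is positive definite everywhere. Thus $\eta$ is a diffeomorphism of $\R^d$ onto an open set $\Omega$. We denote its inverse by $\theta(\cdot)$.

\subsection{Asymptotic behavior of sample mean}

\begin{lemma}[cf.\ \cite{WH}]\label{Lclt}
We have $\sqrt n\Delta_n\Rightarrow N(0,H)$. For each $\delta>0$, the probability $\Pr\{|\Delta_n|>\delta\}$ is exponentially small in $n$.
\end{lemma}

\begin{proof}
By \eqref{key} and the bound on $b$,
\begin{equation}\label{cgf}
\bigl|\log\E e^{nt\cdot\Delta_n}-nK(t)\bigr|\le C|t|\qquad(|t|\le1).
\end{equation}
Taking $t=u/\sqrt n$ gives $\log\E e^{u\cdot\sqrt n\Delta_n}\to u^THu/2$, which proves the first claim. For a unit vector $v$, a number $a>0$, and $0<s\le1$, Markov's inequality and \eqref{cgf} give
\[
\Pr\{v\cdot\Delta_n>a\}\le e^{C-n(sa-K(sv))}.
\]
Since $K(sv)=O(s^2)$, we can fix $s$ with $sa-K(sv)>0$. Apply this with $a=\delta/\sqrt d$ to the $2d$ signed coordinate vectors.
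\end{proof}

\section{Estimation with multi-parameter families}\label{s5}

\subsection{Estimation with exponential family}

Let the initial distribution $P_\theta$ depend smoothly on $\theta$. It may, for instance, be constant or stationary. Let $J_n$ be the Fisher information matrix of $(X_1,\ldots,X_{n+1})$ for $\theta$ at $\theta_o$. Since $\nabla\eta(\theta_o)=H$, the Fisher information matrix for $\eta$ is $H^{-1}J_nH^{-1}$, and the Cram\'er--Rao bound for $\eta$ is $HJ_n^{-1}H$.

\begin{theorem}\label{T1}
We have $\E S_n=\eta_o+O(n^{-1})$, $\sqrt n(S_n-\eta_o)\Rightarrow N(0,H)$, and
\begin{align}
n\,\E[(S_n-\eta_o)(S_n-\eta_o)^T]&=H+O(n^{-1/2}),\label{mse}\\
J_n&=nH+O(1).\label{fisher}
\end{align}
Consequently, $n\,\mathsf{Cov}[S_n]\to H$ and $HJ_n^{-1}H=H/n+O(n^{-2})$. Thus $S_n$ is an asymptotically efficient estimator of the expectation parameter.
\end{theorem}

\begin{proof}
The Gaussian limit is Lemma \ref{Lclt}. The difference $n\Delta_n-U_n$ is bounded, while \eqref{score} gives $\E U_n=0$, $\E[U_nU_n^T]=nH+O(1)$, and hence $\E|U_n|=O(\sqrt n)$. So $n\E\Delta_n=O(1)$ and $n^2\E[\Delta_n\Delta_n^T]=nH+O(\sqrt n)$, which is \eqref{mse}.

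The full score is $U_n+\nabla_\theta\log P_\theta(X_1)|_{\theta_o}$. Applying \eqref{score} to chains started at a fixed state gives $\E[U_n|X_1]=0$. Hence the two terms are orthogonal, and $J_n=\E[U_nU_n^T]+J_0$. This proves \eqref{fisher}.
\end{proof}

\begin{remark}\label{R1}
Adding a fixed function $h(X_1)$ to $nS_n$, as in \cite[Section 7]{HW}, changes none of these conclusions. For the stationary initial distribution, $\E b(t)\equiv0$. Then $S_n$ is exactly unbiased and $J_n=nH+J_0$. The triangle inequality applied to $n\Delta_n=U_n-\nabla b(0)$ also gives the estimate behind the finite-length bounds of \cite[Lemmas 6.2 and 8.1]{HW}:
\[
\Bigl|\sqrt{\mathsf V[c\cdot nS_n]}-\sqrt{n\,c^THc}\Bigr|
\le2\sqrt{\mathsf V[c\cdot\nabla_\theta\psi_\theta(X_1)|_{\theta_o}]},
\]
where $\mathsf V$ denotes the variance.
\end{remark}

\subsection{Estimation with curved exponential family}

A \emph{curved exponential family} is a subfamily $\{W_{\vartheta(\xi)}\}_{\xi\in\Xi}$ with $\Xi\subset\R^{d'}$. Let $\xi_o$ be the true parameter and $\theta_o:=\vartheta(\xi_o)$. We assume that the family is a submanifold at this point, in the following sense.
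\begin{itemize}
\item[(C1)] The point $\xi_o$ is interior to $\Xi$, the map $\vartheta$ is $C^1$ near $\xi_o$, and its Jacobian matrix $B$ at $\xi_o$ has rank $d'$.
\item[(C2)] If $\vartheta(\xi_k)\to\vartheta(\xi_o)$, then $\xi_k\to\xi_o$.
\end{itemize}
Put
\begin{equation}\label{L}
\tH:=B^THB,\qquad L:=\tH^{-1}B^T,\qquad\text{so that}\qquad LHL^T=\tH^{-1}.
\end{equation}
The Jacobian matrix of $\eta(\vartheta(\xi))$ at $\xi_o$ is $A=HB$, so $\tH$ is the matrix $A^TH^{-1}A$ of \cite{HW}. By \eqref{fisher}, the Fisher information matrix for $\xi$ is $B^TJ_nB=n\tH+O(1)$. The Cram\'er--Rao bound is therefore $\tH^{-1}/n+O(n^{-2})$.

The estimator of \cite{HW} is
\begin{equation}\label{est}
\hat\xi_n\in\argmin_{\xi\in\Xi}D(W_{\theta(S_n)}\|W_{\vartheta(\xi)}).
\end{equation}
Ties are broken arbitrarily. If $S_n\notin\Omega$ or the minimum is not attained, $\hat\xi_n$ may be any point of $\Xi$. The following lemma involves no probability.

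\begin{lemma}\label{Lproj}
For every $\epsilon>0$ there is $\delta>0$ with the following property. If $|z|\le\delta$, then $\eta_o+z\in\Omega$, the function $\xi\mapsto D(W_{\theta(\eta_o+z)}\|W_{\vartheta(\xi)})$ attains its minimum on $\Xi$, and every minimizer satisfies $|\xi-\xi_o-Lz|\le\epsilon|z|$.
\end{lemma}

\begin{proof}
The first claim holds because $\Omega$ is open. We may assume $\xi_o=0$. Put $t(\xi):=\vartheta(\xi)-\theta_o$. By \eqref{breg}, the problem is to maximize
\[
F_z(\xi):=t(\xi)\cdot z-K(t(\xi)),\qquad\text{where }F_z(0)=0.
\]
Since $\nabla^2K$ is positive definite and continuous, there is $c>0$ with $K(t)\ge c|t|^2$ for $|t|\le1$. Convexity then gives $K(t)\ge c|t|$ for $|t|\ge1$. Hence, for $|z|<c$,
\begin{equation}\label{local}
F_z(\xi)\ge0\ \Longrightarrow\ K(t(\xi))\le|t(\xi)|\,|z|\ \Longrightarrow\ |t(\xi)|\le|z|/c.
\end{equation}
By (C1), we can fix a closed ball in $\Xi$ around $0$ on which $t$ is $C^1$ and $|\xi|\le C'|t(\xi)|$. For small $z$, \eqref{local} and (C2) place the set $\{F_z\ge0\}$ in the interior of this ball. So $F_z$ attains its maximum over $\Xi$, and every maximizer is a critical point with $|\xi|\le C'|z|/c$. Uniformly over the maximizers as $z\to0$,
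\[
0=t'(\xi)^T\bigl(z-\nabla K(t(\xi))\bigr)
=(B+o(1))^T\bigl(z-HB\xi+o(|z|)\bigr)
=B^Tz-\tH\xi+o(|z|).
\]
Multiplying by $\tH^{-1}$ completes the proof.
\end{proof}

\begin{theorem}\label{T2}
Assume {\rm(C1)} and {\rm(C2)}, and put $Y_n:=\hat\xi_n-\xi_o$. For any initial distribution,
\[
\sqrt n\,Y_n\Rightarrow N(0,\tH^{-1}).
\]
Further, for any constants $R_n\ge1$ with $\log R_n=o(n)$,
\begin{equation}\label{trunc}
n\,\E\bigl[Y_nY_n^T\,1\{|Y_n|\le R_n\}\bigr]\to\tH^{-1}.
\end{equation}
In particular, if $\Xi$ is bounded, or more generally if $|\hat\xi_n|\le e^{o(n)}$ uniformly in the data, then
\begin{equation}\label{cmse}
\E[Y_nY_n^T]=\frac1n\tH^{-1}+o\Bigl(\frac1n\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Define $r_n$ by $Y_n1\{|Y_n|\le R_n\}=L\Delta_n+r_n$. Given $\epsilon>0$, take $\delta$ from Lemma \ref{Lproj}, so small that $(\|L\|+\epsilon)\delta\le1$. On the event $\{|\Delta_n|\le\delta\}$, that lemma gives $|Y_n|\le1$ and $|r_n|\le\epsilon|\Delta_n|$. Since $g$ is bounded, we always have $|r_n|\le R_n+C''$ for a constant $C''$. By \eqref{mse} and Lemma \ref{Lclt},
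\[
n\E|r_n|^2\le\epsilon^2n\E|\Delta_n|^2+n(R_n+C'')^2\Pr\{|\Delta_n|>\delta\}
\longrightarrow\epsilon^2\operatorname{tr}H.
\]
Since $\epsilon$ is arbitrary, $\sqrt n\,r_n\to0$ in $L^2$. Now \eqref{mse} and \eqref{L} give \eqref{trunc}. Also $\Pr\{|Y_n|\le R_n\}\to1$, so $\sqrt n(Y_n-L\Delta_n)\to0$ in probability. The Gaussian limit follows from Lemma \ref{Lclt} and \eqref{L}.
\end{proof}

\begin{remark}\label{R2}
The paper \cite{HW} states \eqref{cmse} without a growth condition. Example \ref{E1} shows that it can then fail. The unconditional limit \eqref{trunc} determines exactly when it is true. Indeed, the omitted part of the matrix is positive semi-definite, so \eqref{cmse} holds if and only if $n\E[|Y_n|^21\{|Y_n|>R_n\}]\to0$.

For unbounded $\Xi$, one can always secure \eqref{cmse} by replacing $\hat\xi_n$ with a fixed point of $\Xi$ whenever $|\hat\xi_n|>n$. For large $n$ this changes nothing on $\{|\Delta_n|\le\delta\}$, which is the only event on which the proof uses \eqref{est}.
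\end{remark}

\section{Conclusion}\label{s6}

Both theorems rest on the function $t\cdot\Delta_n-K(t)$. Multiplied by $n$, it is the log likelihood ratio up to a boundary term, and this determines the behavior of the sample mean. Restricted to the model, it is the criterion that the estimator maximizes, and its concavity in $t$ localizes the estimator. The dependence between the observations enters the estimates only through the bounds on $b$. For an infinite state space, finding substitutes for these bounds and for Lemma \ref{Lsmooth} would be the first step.

\appendix

\section{Relation with existing results}\label{aA}

The estimators and the efficiency statements are due to Hayashi and Watanabe \cite{HW}, and Section \ref{s3} reproves standard facts that also appear there. Nagaoka \cite[(4)]{HN} noted that the path likelihood has exponential form up to a bounded term, and stated the limit of $J_n/n$ without proof. The absence of an aperiodicity assumption is not new in itself: Hayashi \cite[Propositions 3.11 and 3.12]{H} quotes the limit theorems for the sample mean for all irreducible matrices.

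The relations \eqref{score} are Bartlett's identities \cite{Bartlett}. Hayashi and Watanabe use them, with the same decomposition of the score, for stationary chains, where the boundary term has mean zero \cite[Sections 5 and 6, Appendix C]{HW}. For other initial distributions, they quote the convergence of the mean and the variance, and then deduce the limit of the Fisher information \cite[Section 7]{HW}. We use only that the boundary term is bounded. Thus Lemma \ref{Lscore} and the proof of Theorem \ref{T1} replace all these stages, including the extension to several parameters, and give error rates in the non-stationary case.

The simplest earlier proof of the Gaussian limit known to us is that of Watanabe and Hayashi \cite[Lemmas 6.1 and 7.1]{WH}. Inequality \eqref{cgf} is a local, multivariate form of their bound, and they also derive tail bounds from it. Lemma \ref{Lclt} is their argument, and we claim no improvement of that step. Here it shares its starting point \eqref{key} with the rest of the proof. The principle that a nearly quadratic log likelihood with constant Hessian forces a Gaussian score goes back to Le Cam; see Geyer \cite{Geyer}.

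The classical likelihood theory for Markov chains \cite{Billingsley} combines a law of large numbers, a martingale central limit theorem, and a Taylor expansion of the likelihood equations. It yields the limit distribution of a consistent root. To obtain Theorem \ref{T2} in that way, one would still have to identify the limiting information through $\nabla^2\phi$, treat the global optimizer \eqref{est}, and prove convergence of the second moments.

For curved families, \cite{HW} follows the geometric argument of \cite[Section 4.4]{AN}. Lemma \ref{Lproj} replaces the mixture families, the Pythagorean theorem, and the adapted basis used there. It also supplies the existence and consistency of the estimator and the control of the remainder. Its technique is familiar from independent observations. Convexity arguments for exponential models appear in Berk \cite{Berk}, and the comparison with the true parameter in \eqref{local} is the ``basic inequality'' of M-estimation \cite{vdG}.

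\section{Necessity of regularity conditions}\label{aB}

Both examples have independent observations, and neither is used in the proofs above.

\begin{example}[Growth of the estimator]\label{E1}
Let $\cX=\{0,1\}$, $W\equiv1/2$, and $g(x,x')=x$. Then $nS_n$ is binomial with success probability $\eta$. Fix $a>0$, and parametrize the whole family by $\xi=e^{a/\eta}\in(e^a,\infty)$. Conditions (C1) and (C2) hold. Choose $\eta_o$ with $(1-\eta_o)e^{2a}>1$. For $n\ge2$, the event $S_n=1/n$ has probability $n\eta_o(1-\eta_o)^{n-1}$, and on this event $\hat\xi_n=e^{an}$. Hence the mean square error tends to infinity, whatever values are assigned when $S_n\in\{0,1\}$. Since $\hat\xi_n\le e^{an}$ for $0<S_n<1$, the bound $e^{o(n)}$ in Theorem \ref{T2} cannot be replaced by $e^{an}$ for any $a>0$.
\end{example}

\begin{example}[Embedding]\label{E2}
Let $\cX=\{-1,1\}^2$, $W\equiv1/4$, and $g(x,x')=x$, so that $\phi(\theta)=\log\cosh\theta^1+\log\cosh\theta^2$. Take $\vartheta(\xi)=(\sin\xi,\sin2\xi)$ on $\Xi=(-\pi,\pi)$, and $\xi_o=0$. This is an injective immersion with compact image, and it violates (C2). The event $S_n\in(0,1)\times(-1,0)$ has probability tending to $1/4$. On this event, the criterion $\vartheta(\xi)\cdot S_n-\phi(\vartheta(\xi))$ is positive for $\xi$ slightly below $\pi$, so $0$ is not a maximizer. Both $\phi$ and the image of $\vartheta$ are invariant under a sign change of either coordinate. Hence every maximizer satisfies $\sin\xi\ge0\ge\sin2\xi$. Thus $\hat\xi_n\ge\pi/2$ on this event, and the estimator is inconsistent.
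\end{example}

\end{document}
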